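# The Exact Risk of In-Context Learning without Smooth Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tang, and Huang model in-context learning (ICL) as parameter estimation and show that the expected Kullback–Leibler risk at a query is $r/n+o(1/n)$. They require bounded third derivatives, fourth moments of the score, and a uniformly nonsingular Hessian. We prove this law for posterior prediction when the only smoothness available is differentiability in quadratic mean at the true parameter. The divergences within the model may be infinite, the information matrix may be ill-conditioned, and the demonstrations may be chosen adaptively. For concave log-likelihoods we determine the exact additional risk of maximum likelihood, which recovers the original theorem. We also give a non-asymptotic bound with optimal dependence on the dimension.

## I. Introduction

A large language model can take up a new task from a few demonstrations in its prompt. This ability, called in-context learning (ICL), has been interpreted as implicit Bayesian inference [2] and as the execution of a learning algorithm [3]. Liu, Tang, and Huang [1] treat it as maximum likelihood estimation. They study the expected excessive risk (EER), the expected Kullback–Leibler (KL) divergence between the true and predicted answer distributions at a query. Their main theorem gives the exact coefficient of $1/n$ in the EER.

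Such expansions are classical for smooth models. They are known for identically distributed data [4]–[6], for targets distributed differently from the data [7], [8], and for the cumulative risk [9]. These works assume several derivatives of the log-likelihood (five in [6]). Recent finite-sample results also rely on smoothness. Ge et al. [10] assume bounded third derivatives and lose a logarithmic factor. Spokoiny [11] obtains sharp constants for stochastically linear smooth models.

For estimating the *parameter*, much less is needed. The theories of Le Cam [12], [13] and of Ibragimov and Has'minskii [14] rest on differentiability in quadratic mean. That condition controls Hellinger distances, but it allows the KL divergence between arbitrarily close parameters to be infinite. The standard conversions from Hellinger distance to KL divergence restrict the likelihood ratio or lose a logarithm [15]–[17], so they do not give the exact EER.

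This work closes that gap. The main observation is that a predictor needs no control of likelihood ratios if it puts polynomial mass near the truth *at every scale*. The contributions are as follows:

- we obtain the exact asymptotic EER of posterior prediction under differentiability in quadratic mean, which to our knowledge had not been established;
- for concave log-likelihoods, we show that the maximum likelihood estimator (MLE) pays one explicit extra term, and we deduce the main theorem of [1]; and
- we bound the EER of a randomly perturbed estimator at every sample size, with a matching lower bound.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. For densities, $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and $p(\mathcal E)=\int_{\mathcal E}p\,d\mu$. Convergence in distribution is written $\Rightarrow$. Positive constants $c,C$ may change between lines and do not depend on $n$.

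## II. Problem Formulation

The answer to an input $x\in\mathcal X$ has a jointly measurable density $p_\alpha(\cdot|x)$ with respect to a $\sigma$-finite measure $\mu$, where $\alpha\in\mathcal A\subseteq\mathbb R^K$. The true parameter $\underline\alpha$ is an interior point. We write $p=p_{\underline\alpha}$ and $u=\alpha-\underline\alpha$.

Each input $X_i$ is either fixed, as in [1], or generated from the earlier demonstrations by a rule that does not involve $\alpha$. Given $X_i$ and the past, $Y_i$ has density $p_\alpha(\cdot|X_i)$. Let $\mathbb P_\alpha$ be the resulting law, and let $\mathbb P,\mathbb E$ refer to $\underline\alpha$. The likelihood ratio is
$$L(\alpha)=\prod_{i=1}^n\frac{p_\alpha(Y_i|X_i)}{p(Y_i|X_i)}.$$

A predictor outputs a density $q$ for the answer to a fixed query $x_{\rm Q}$. Its EER is
$$\ell=\mathbb E\,D_{\rm KL}\big(p(\cdot|x_{\rm Q})\,\|\,q\big).$$
Our predictors have the form $q=\int p_\alpha(\cdot|x_{\rm Q})\,\Pi(d\alpha)$ for a data-dependent distribution $\Pi$.

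- The *MLE predictor* uses the point mass at a measurable maximizer $\alpha^*$ of $L$. If no maximizer exists, $\alpha^*$ is arbitrary.
- The *posterior predictor* uses $\Pi(d\alpha)\propto L(\alpha)^\beta\pi(d\alpha)$ for a fixed $\beta\in(0,1]$. The prior $\pi$ has a density that is continuous and positive at $\underline\alpha$. The case $\beta=1$ is Bayesian prediction, and $\beta<1$ is the tempering of [18].

We make three assumptions.

**1. (Differentiability in quadratic mean.)** There are uniformly bounded $K\times K$ matrices $B_x$, with $B_{x_{\rm Q}}\ne0$, and vectors $z_x(Y)$ that are centered under $p(\cdot|x)$, with $\{\|z_x\|^2\}_{x\in\mathcal X}$ uniformly integrable. The score $s_x=B_x^{\rm T}z_x$ satisfies
$$\Big\|\sqrt{p_\alpha(\cdot|x)}-\sqrt{p(\cdot|x)}\,\big(1+\tfrac12u^{\rm T}s_x\big)\Big\|_2\le\omega(\|u\|)\,\|B_xu\|\tag{1}$$
for all $x$ and all $\|u\|\le\delta_0$. Here $\delta_0>0$, and $\omega$ is finite and nondecreasing with $\omega(0+)=0$. The Fisher information matrix (FIM) $J(x)$ is the covariance of $s_x$.

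**2. (Growing information.)** There are deterministic matrices $F_n\succ0$ whose smallest and largest eigenvalues satisfy $\lambda_n\to\infty$ and $\log\Lambda_n=o(\lambda_n)$. Moreover, $F_n^{-1/2}\sum_iJ(X_i)F_n^{-1/2}\to I$ in probability, and for large $n$ every possible input sequence satisfies
$$c\sum_{i=1}^nB_{X_i}^{\rm T}B_{X_i}\preceq F_n\preceq C\sum_{i=1}^nJ(X_i).\tag{2}$$

**3. (Identifiability.)** For each $\delta>0$ there are events $T_n$ such that
$$\mathbb P(T_n^c)+\sup_{\|u\|>\delta}\mathbb E\big[L(\alpha)^\beta1_{T_n}\big]=O(\Lambda_n^{-k})\quad\text{for every }k.\tag{3}$$

For fixed inputs one takes $F_n=\sum_iJ(x_i)$. The simplest choice in (1) is $B_x=I$, and Assumption 2 then says that $\bar J:=F_n/n\succeq cI$. When (1) holds with $B_x=J(x)^{1/2}$, only the conditions on $\lambda_n,\Lambda_n$ remain. These are the conditions of Lai and Wei [19].

For $\beta=1$, Assumption 3 holds if $\underline\alpha$ can be tested against $\{\|u\|>\delta\}$ with errors $e^{-c\lambda_n}$. For $\beta<1$, it suffices that the Hellinger affinity $\mathbb E\sqrt L$ be at most $e^{-c\lambda_n}$ on that set, because Hölder's inequality gives $\mathbb EL^\beta\le(\mathbb E\sqrt L)^{2\min(\beta,1-\beta)}$.

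## III. Asymptotic Performance of EER

Errors are measured on the scale $\varepsilon_n^2=\operatorname{tr}\{B_{x_{\rm Q}}F_n^{-1}B_{x_{\rm Q}}^{\rm T}\}$.

**Theorem 1.** *Under Assumptions 1–3, the posterior predictor satisfies*
$$\ell=\tfrac12\operatorname{tr}\{J(x_{\rm Q})F_n^{-1}\}+o(\varepsilon_n^2).\tag{4}$$

*Proof:* See Appendix C. ∎

**Remark 1.** With $B_x=I$, equation (4) reads $n\ell-r\to0$, where $r=\frac12\operatorname{tr}\{J(x_{\rm Q})\bar J^{-1}\}$. In [1] this form of the coefficient is derived only for exponential families. With $B_x=J(x)^{1/2}$, the ratio of $\ell$ to the trace term tends to one, even if information accumulates at very different rates in different directions.

Suppose all demonstrations share one input. Uniformly consistent tests can then be made exponentially consistent by a majority vote over blocks. So the hypotheses of the Bernstein–von Mises theorem [12, Thm. 10.1], together with (1) at the query, already determine the expected KL risk.

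We turn to the MLE. For densities $p,q$, define
$$\Gamma(p,q)=\int_{\{q<p/4\}}p\log\frac pq\,d\mu\in[0,\infty].\tag{5}$$
This is the loss on answers whose probability is badly underestimated. Write $\Gamma(\alpha)=\Gamma\big(p(\cdot|x_{\rm Q}),p_\alpha(\cdot|x_{\rm Q})\big)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose $\mathcal A$ is convex and $\log L:\mathcal A\to[-\infty,\infty)$ is concave and upper semicontinuous. Then:*

*(i) Assumption 3 holds for every $\beta\in(0,1]$.*

*(ii) The MLE predictor satisfies*
$$\ell=\tfrac12\operatorname{tr}\{J(x_{\rm Q})F_n^{-1}\}+\mathbb E\,\Gamma(\alpha^*)+o(\varepsilon_n^2).\tag{6}$$
*Hence it obeys (4) if and only if $\mathbb E\,\Gamma(\alpha^*)=o(\varepsilon_n^2)$.*

*(iii) Every mixture of the two predictors that gives a fixed positive weight to the posterior predictor obeys (4).*

*Proof:* See Appendix D. ∎

We read the five assumptions of [1] with the conventions on which its proof relies: $\mathcal A$ is open and convex, the MLE exists, and the FIM equals the covariance of the score.

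**Corollary 1.** *The assumptions of [1] imply those of Theorem 2 with $B_x=I$, and they imply $\mathbb E\,\Gamma(\alpha^*)=o(1/n)$. The coefficient in [1, Thm. 1] equals $r+o(1)$. That theorem is therefore a special case of (6).*

*Proof:* See Appendix E. ∎

The next corollary treats a softmax over a finite vocabulary. The proof in [1] does not cover this case because it uses the score equation. That equation has no solution when every $Y_i$ maximizes $v^{\rm T}f(x_i,\cdot)$ for a common $v\neq0$, an event of positive probability.

**Corollary 2.** *Let $p_\alpha(y|x)\propto P_Y(y)e^{\alpha^{\rm T}f(x,y)}$ on a finite set of answers, with $P_Y>0$, $f$ bounded, and $\mathcal A$ compact and convex. Let the inputs be fixed and $J(x_{\rm Q})\ne0$. If $\lambda_n\to\infty$ and $\log\Lambda_n=o(\lambda_n)$, both predictors satisfy $\ell\sim\frac12\operatorname{tr}\{J(x_{\rm Q})F_n^{-1}\}$.*

*Proof:* Take $B_x=J(x)^{1/2}$ and $z_x=B_x^+s_x$, where $B_x^+$ is the pseudoinverse and $s_x$ is the centered embedding $f$. The second moment of $z_x$ is at most $K$ and $p(y|x)\ge c$, so $z_x$ is bounded. Thus $|u^{\rm T}s_x|\le C\|B_xu\|$ and $\log(p_\alpha/p)=u^{\rm T}s_x+O(\|B_xu\|^2)$. This gives (1) with $\omega(t)=Ct$.

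The function $\Gamma$ is bounded on $\mathcal A$ and vanishes near $\underline\alpha$. By (11) below, $\mathbb E\,\Gamma(\alpha^*)\le Ce^{-c\lambda_n}=o(\varepsilon_n^2)$. Apply Theorems 1 and 2. ∎

As in smooth models, the coefficient $r$ cannot be improved on average.

**Corollary 3.** *Let the inputs be fixed. Suppose Assumptions 1–3 hold with $B_x=I$ and $\beta=1$ at every point of an open set $\mathcal U$, and $r$ is bounded on $\mathcal U$ uniformly in large $n$. For every predictor and every prior $\pi$ on $\mathcal U$ with continuous positive density,*
$$\liminf_{n\to\infty}\int_{\mathcal U}(n\ell-r)\,d\pi\ge0.$$

*Proof:* The Bayesian predictor minimizes $\int\ell\,d\pi$ [20]. For that predictor, the integrand tends to zero by Theorem 1 and is bounded below. Apply Fatou's lemma. ∎

Finally, we give an example in which a mixture is indispensable. Let $p_\alpha(y|x)=g(y-\alpha^{\rm T}x)$ with $g(t)\propto(1-t^2)_+^2$, bounded fixed inputs, and $x_{\rm Q}\ne0$. The function $\sqrt g$ is absolutely continuous with derivative in $L^2$, so (1) holds with $B_x=e_1x^{\rm T}$. The log-likelihood is concave, while the score has no third moment. If $\sum_ix_ix_i^{\rm T}$ meets the eigenvalue conditions, the posterior predictor has
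$$\ell\sim\tfrac12\,x_{\rm Q}^{\rm T}\Big(\sum_{i=1}^nx_ix_i^{\rm T}\Big)^{-1}x_{\rm Q},$$
as it would for Gaussian noise.

In contrast, distinct translates of $g$ have infinite KL divergence. Plugging in an estimator $\hat\alpha$ gives finite EER only if $x_{\rm Q}^{\rm T}\hat\alpha=x_{\rm Q}^{\rm T}\underline\alpha$ almost surely. Nearby parameters do not have mutually singular laws, so the parameters for which this happens lie locally in a hyperplane. Thus *every* plug-in predictor has infinite EER, for every $n$, at almost every parameter.

## IV. Non-Asymptotic Bound of EER

The same mechanism turns any estimator $\hat\alpha$, such as the MLE, into a predictor with a finite-sample guarantee. Let $\mathcal A$ be closed and convex, and fix $\rho>0$. Independently draw $U$ uniformly from the unit ball and an integer $\nu\ge0$ with $\Pr(\nu=k)=15\cdot16^{-k-1}$. The *perturbed predictor* takes $\Pi$ to be the law of the projection of $\hat\alpha+2^{\nu+1}\rho U$ onto $\mathcal A$.

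**Theorem 3.** *(i) Suppose $H(p_\alpha(\cdot|x_{\rm Q}),p_{\alpha'}(\cdot|x_{\rm Q}))\le\gamma\|\alpha-\alpha'\|$ on $\mathcal A$ and $\mathbb E\|\hat\alpha-\underline\alpha\|^3\le\rho^3$. Then the perturbed predictor satisfies*
$$\ell\le CK\gamma^2\rho^2$$
*with an absolute constant $C$.*

*(ii) The factor $K$ is necessary. For every $n\ge K$ there is a model in which these hypotheses hold for the MLE at every parameter, with $\gamma=1$ and $\rho^2=\sqrt3K/n$, and every predictor has $\sup_{\underline\alpha}\ell\ge K^2/(6000\,n)$.*

*Proof:* (i) Condition on the demonstrations. Let $k\ge0$ be the least integer with $\|\hat\alpha-\underline\alpha\|\le t:=2^k\rho$. For each $j\ge0$, the ball of radius $t2^{-j}$ around $\underline\alpha$ lies in the ball of radius $2t$ around $\hat\alpha$. Projection does not increase the distance to $\underline\alpha$, so
$$\Pi(\|u\|\le t2^{-j})\ge15\cdot16^{-k-1}\,2^{-K(j+1)}\ge e^{-(K+4k+1)(j+1)}.$$
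The noise is centered and $4^\nu$ has mean $5/4$. Convexity of $H^2$ therefore gives $H^2(p,q)\le\gamma^2(t^2+5\rho^2)\le6\gamma^2t^2$.

By (7) and Lemma 1 in Appendix A, $D_{\rm KL}(p\|q)\le C(K+k)\gamma^2t^2$. Take expectations, using $k\le t/\rho$ and $t\le\rho+2\|\hat\alpha-\underline\alpha\|$.

(ii) Let $\mathcal A=\mathbb R^K$ and $Y_i\sim N(\alpha,I)$. The error of the sample mean has fourth moment at most $3K^2/n^2$, which gives the stated $\rho$.

By greedy packing and Hoeffding's inequality, the cube $\{\pm1/(4\sqrt n)\}^K$ contains points $\alpha_1,\dots,\alpha_M$, with $M\ge e^{K/8}$, at mutual Hamming distance at least $K/4$. The open balls of radius $d=\frac18\sqrt{K/n}$ around them are disjoint. Take a smooth 1-Lipschitz function $b:\mathbb R^K\to[0,d/2]$, supported in $\{\|v\|<d\}$, with $b(0)=d/2$. The answer to the query is $m\in\{1,\dots,M\}$ with probability $\sin^2b(\alpha-\alpha_m)$, and is $0$ otherwise. Then $\gamma=1$.

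Let the true parameter be $\alpha_m$ with $m$ uniform. The least average EER is the conditional mutual information $I(m;Y_{\rm Q}|Y^n)$. The query answer reveals $m$ with probability $\sin^2(d/2)\ge d^2/8$ and otherwise reveals nothing. Also $I(m;Y^n)\le n\|\alpha_m\|^2/2=K/32$. Hence
$$I(m;Y_{\rm Q}|Y^n)\ge\frac{d^2}8\Big(\frac K8-\frac K{32}\Big)\ge\frac{K^2}{6000\,n}.\qquad∎$$

**Remark 2.** For $\mathcal A=\mathbb R^K$, Assumptions 1, 2, 3, and 5 of [1] give, in the constants of that paper, $\gamma^2=c_1/4$ and $\rho^2=(3K^2c_1^2+c_4/n)^{1/2}/(c_2^2n)$ for the MLE. Theorem 3 thus needs neither the third derivatives nor the exponential form used in [1, Thm. 2]. Its leading constant is not $r$, and part (ii) shows that it cannot be: there $r\le2$.

## V. Conclusion

The Fisher-information law for the EER of ICL needs only first-order differentiability of the root density at the true parameter. Posterior prediction attains it even when every plug-in predictor has infinite risk. For concave log-likelihoods, the excess risk of the MLE is, to first order, its loss on badly underestimated answers. Theorems 1 and 2 keep $K$ fixed and give no rate for the remainder. Theorem 3 holds for all $K$ and $n$ and is sharp up to an absolute constant.

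## Appendix

Throughout, $n$ is large, $\varepsilon=\varepsilon_n$, and $h=F_n^{1/2}u$. A small constant $\delta\le\min(\delta_0,1)$, with $\{\|u\|\le\delta\}\subseteq\mathcal A$, is fixed in part B. Set
$$\tau(\alpha)=\begin{cases}\|h\|,&\|u\|\le\delta,\\ \sqrt{\Lambda_n},&\|u\|>\delta.\end{cases}$$
Then $\tau\le\sqrt{\Lambda_n}$ and $c/\Lambda_n\le\varepsilon^2\le C/\lambda_n$.

Part A contains the main new step. Part B adapts Le Cam's likelihood expansion and truncated-score tests [12, Thm. 7.2 and Lemma 10.3]. The posterior moment bounds in part C follow ideas of [13], [14].

### A. From Hellinger distance to KL divergence

Here all densities refer to the query. Let $\mathcal E=\{q<p/4\}$ and
$$D^\circ=\int_{\mathcal E^c}\Big(p\log\frac pq-p+q\Big)d\mu+\int_{\mathcal E}(q-p)\,d\mu.$$
For $t\ge\frac12$, the bound $-\log t\le1/t-1$ gives
$$0\le-2\log t-1+t^2\le(1+2/t)(t-1)^2\le5(t-1)^2.$$
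On $\mathcal E$ we have $p\le4(\sqrt p-\sqrt q)^2$. So the integrand of $D^\circ$ is everywhere at most $5(\sqrt p-\sqrt q)^2$ in absolute value, and
$$D_{\rm KL}(p\|q)=D^\circ+\Gamma(p,q),\qquad|D^\circ|\le5H^2(p,q),\qquad p(\mathcal E)\le4H^2(p,q).\tag{7}$$

**Lemma 1.** *Let $q=\int p_\alpha\,d\Pi$. If $\Pi\{H(p,p_\alpha)\le\eta2^{-j}\}\ge e^{-\kappa(j+1)}$ for all integers $j\ge0$, then*
$$\Gamma(p,q)\le(\kappa+2)\big(p(\mathcal E)+4\eta\sqrt{p(\mathcal E)}\big).$$

*Proof:* Let $q_j$ be the mixture under $\Pi$ conditioned on the $j$-th set. Then $q\ge e^{-\kappa(j+1)}q_j$, and $H(p,q_j)\le\eta2^{-j}$ by convexity of $H^2$. Wherever $\log(p/q)>(\kappa+2)(j+1)$, we have $q_j<p/4$. By (7), that set has $p$-measure at most $4\eta^24^{-j}$. Integrating the tail of $\log(p/q)$ over $\mathcal E$ gives
$$\Gamma(p,q)\le(\kappa+2)\Big(p(\mathcal E)+\sum_{j\ge0}\min\{p(\mathcal E),4\eta^24^{-j}\}\Big).$$
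Bound each minimum by the geometric mean and sum. ∎

**Lemma 2.** *Under Assumptions 1 and 2, let $\Pi_n$ be data-dependent distributions such that*

*(a) $\mathbb E\int\tau^4d\Pi_n=O(1)$, and*

*(b) $m_n:=\int_{\|u\|\le\delta}h\,d\Pi_n\Rightarrow N(0,I)$.*

*Then $\ell=\frac12\operatorname{tr}\{J(x_{\rm Q})F_n^{-1}\}+\mathbb E\,\Gamma(p,q)+o(\varepsilon^2)$. Moreover, $\mathbb E\,\Gamma(p,q)=o(\varepsilon^2)$ if in addition*

*(c) $\Pi_n(\|h\|\le2^{-j})\ge e^{-\kappa_n(j+1)}$ for all $j\ge0$, where $\mathbb E\kappa_n^6=O(1)$.*

*Proof:* Put
$$a_\alpha=\tfrac12u^{\rm T}s_{x_{\rm Q}}1\{\|u\|\le\delta\},\qquad R_\alpha=\sqrt{p_\alpha}-\sqrt p\,(1+a_\alpha).$$
Since $\|B_{x_{\rm Q}}u\|\le\varepsilon\|h\|$, we have $|a_\alpha|\le\varepsilon\tau\|z_{x_{\rm Q}}\|$. By (1) and $\varepsilon^2\ge c/\Lambda_n$,
$$H(p,p_\alpha)+\|R_\alpha\|_2\le C\varepsilon\tau\quad\text{for all }\alpha.\tag{8}$$
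For fixed $t$, we also have $\|R_\alpha\|_2\le\omega(t/\sqrt{\lambda_n})\,\varepsilon\tau$ on $\{\tau\le t\}$.

First consider deterministic $\Pi_n$ with $\int\tau^4d\Pi_n$ bounded. Splitting at $\tau=t$ and letting $t\to\infty$ after $n$ shows that $\int\|R_\alpha\|_2^2\,d\Pi_n=o(\varepsilon^2)$.

For each answer $y$, the number $\sqrt{q(y)}$ is the $L^2(\Pi_n)$ norm of $\alpha\mapsto\sqrt{p_\alpha(y)}$. Let $\bar a=\int a_\alpha d\Pi_n$ and $\sigma^2=\int a_\alpha^2d\Pi_n\le C\varepsilon^2\|z_{x_{\rm Q}}\|^2$. Then
$$0\le\|1+a_\alpha\|_{L^2(\Pi_n)}-1-\bar a\le\min(2\sigma,\sigma^2/2).$$
The triangle inequality in $L^2(\Pi_n)$ and dominated convergence now give
$$\|\sqrt q-\sqrt p\,(1+\bar a)\|_2=o(\varepsilon).$$
Hence $H^2(p,q)=\frac14\varepsilon^2m_n^{\rm T}Q_nm_n+o(\varepsilon^2)$, where the matrices $Q_n=\varepsilon^{-2}F_n^{-1/2}J(x_{\rm Q})F_n^{-1/2}$ are bounded.

Fix $\eta\in(0,\frac12)$ and let $\mathcal G=\{|\sqrt q-\sqrt p|>\eta\sqrt p\}\supseteq\mathcal E$. Since $p(\mathcal G)\le H^2(p,q)/\eta^2\to0$,
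$$\int_{\mathcal G}(\sqrt q-\sqrt p)^2d\mu\le2\int_{\mathcal G}p\,\bar a^2d\mu+o(\varepsilon^2)=o(\varepsilon^2).$$
Outside $\mathcal G$, the integrand of $D^\circ$ is $(2+O(\eta))(\sqrt q-\sqrt p)^2$. Letting $\eta\to0$ yields
$$p(\mathcal E)=o(\varepsilon^2),\qquad D^\circ=\tfrac12\varepsilon^2m_n^{\rm T}Q_nm_n+o(\varepsilon^2).\tag{9}$$

The sequence $\Pi_n$ was arbitrary, so (9) is uniform under any fixed bound on $\int\tau^4d\Pi_n$. Under (a) it therefore holds in probability. By (7) and (8),
$$(|D^\circ|+p(\mathcal E))/\varepsilon^2\le C\int\tau^2d\Pi_n,$$
which is bounded in $L^2(\mathbb P)$. Along any subsequence on which $Q_n$ converges, (b) and uniform integrability give $\mathbb ED^\circ/\varepsilon^2-\frac12\operatorname{tr}Q_n\to0$. This proves the first claim.

Under (c), apply Lemma 1 with $\eta=C\varepsilon$. It shows that $\Gamma(p,q)/\varepsilon^2\to0$ in probability and that this ratio is at most $C(\kappa_n+2)(1+\int\tau^2d\Pi_n)$. By Hölder's inequality the latter is bounded in $L^{3/2}(\mathbb P)$, so the expectation tends to zero. ∎

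### B. The likelihood near the true parameter

**Lemma 3.** *Under Assumptions 1 and 2, the following hold for $\|u\|\le\delta$ if $\delta$ is small enough.*

*(i) $\mathbb P(L(\alpha)<1/4)\le C\|h\|^2$.*

*(ii) $S_n:=F_n^{-1/2}\sum_is_{X_i}(Y_i)\Rightarrow N(0,I)$, and along every bounded sequence of values of $h$,*
$$\log L=h^{\rm T}S_n-\tfrac12\|h\|^2+o_{\mathbb P}(1).$$

*(iii) There is a random variable $W\ge0$, not depending on $\alpha$, such that*
$$\mathbb P(W>t)\le Ce^{-ct^2},\qquad\mathbb E\big[L(\alpha)1\{W\le\|h\|\}\big]\le e^{-c\|h\|^2}.$$

*Proof:* Let $\xi_i=\sqrt{p_\alpha(Y_i|X_i)/p(Y_i|X_i)}-1$ and $H_i=H(p(\cdot|X_i),p_\alpha(\cdot|X_i))$. Given $X_i$ and the past, $\xi_i$ has mean $-H_i^2/2$ and second moment at most $H_i^2$. By (1) and (2), $\sum_iH_i^2\le C\|h\|^2$.

(i) We may assume $\|h\|\le1$. Then $\mathbb E\sum\xi_i^2$ and $\mathbb E(\sum\xi_i)^2$ are at most $C\|h\|^2$. If $\sum\xi_i^2\le\frac14$ and $\sum\xi_i\ge-\frac14$, then $\log L\ge2\sum(\xi_i-\xi_i^2)\ge-1$. Apply Markov's inequality.

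(ii) The martingale differences $w_i=F_n^{-1/2}s_{X_i}(Y_i)$ satisfy $\|w_i\|\le b_i\|z_{X_i}(Y_i)\|$, where $b_i=\|B_{X_i}F_n^{-1/2}\|$. We have $b_i\le C/\sqrt{\lambda_n}$ and $\sum b_i^2\le C$. Uniform integrability thus gives the Lindeberg condition, and the sum of the conditional covariances tends to $I$ in probability. For martingale arrays, these two facts imply $\sum w_i\Rightarrow N(0,I)$ and, in probability, $\sum w_iw_i^{\rm T}\to I$ and $\max\|w_i\|\to0$ [21, Thm. 2.23 and Cor. 3.1].

By (1) and (2), $\mathbb E\sum(\xi_i-h^{\rm T}w_i/2)^2\to0$ and $\sum H_i^2=\|h\|^2/4+o_{\mathbb P}(1)$. The sum $\sum(\xi_i-h^{\rm T}w_i/2+H_i^2/2)$ is a martingale whose variance tends to zero. Consequently, up to $o_{\mathbb P}(1)$,
$$\sum\xi_i=\tfrac12h^{\rm T}S_n-\tfrac18\|h\|^2,\qquad\sum\xi_i^2=\tfrac14\|h\|^2,\qquad\max|\xi_i|=0.$$
Expand $\log L=2\sum\log(1+\xi_i)$ to second order.

(iii) Let $\tilde s_x$ be $s_x1\{\|z_x\|\le R\}$ minus its mean under $p(\cdot|x)$. Then $|v^{\rm T}\tilde s_x|\le2R\|B_xv\|$ for all $v$. Write $p_\alpha-p=2\sqrt p\,\Delta+\Delta^2$ with $\Delta=\sqrt{p_\alpha}-\sqrt p$. By (1),
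$$\int u^{\rm T}\tilde s_x\,p_\alpha\,d\mu\ge u^{\rm T}J(x)u-\|B_xu\|^2\Big(\int_{\|z_x\|>R}\|z_x\|^2p\,d\mu+4R\,\omega(\delta)+CR\delta\Big).$$
Choose $R$ large and then $\delta$ small. By (2), the sum of these means over the inputs is at least $2c_0\|h\|^2$ for some $c_0>0$. Define
$$W=c_0^{-1}\Big\|F_n^{-1/2}\sum_i\tilde s_{X_i}(Y_i)\Big\|.$$

We use Azuma's inequality in the following form. A martingale whose increments have predictable bounds, with squares always summing to at most $V$, exceeds $t$ with probability at most $e^{-t^2/(2V)}$. Under $\mathbb P$, applying this to each coordinate gives the tail bound for $W$.

If $W\le\|h\|$, then $\sum u^{\rm T}\tilde s_{X_i}(Y_i)$ is at least $c_0\|h\|^2$ below the sum of its conditional means under $\mathbb P_\alpha$. Here $V\le C\|h\|^2$, so
$$\mathbb E\big[L\,1\{W\le\|h\|\}\big]\le\mathbb P_\alpha(W\le\|h\|)\le e^{-c\|h\|^2}.\qquad∎$$

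### C. Proof of Theorem 1

We verify (a)–(c) of Lemma 2. Let $\pi_n$ be $\pi$ multiplied by $\sqrt{\det F_n}$ and divided by the prior density at $\underline\alpha$. After decreasing $\delta$, the density of $\pi_n$ in the coordinate $h$ lies in $[\frac12,2]$ on $\{\|u\|\le\delta\}$. It tends to one uniformly on bounded sets, and $\pi_n(\mathcal A)\le C\Lambda_n^{K/2}$. Put $Z=\int L^\beta d\pi_n$.

*Mass at all scales.* Call $j\ge0$ bad if $L<1/4$ on more than half the volume of $\{\|h\|\le2^{-j}\}$. By Lemma 3(i), Fubini's theorem, and Markov's inequality, this has probability at most $C4^{-j}$. Let $N\ge0$ be the least integer such that no $j\ge N$ is bad. Then $\mathbb P(N>j)\le C4^{-j}$. Restricting to the ball of radius $2^{-j-N}$ gives
$$\int_{\|h\|\le2^{-j}}L^\beta d\pi_n\ge c\,2^{-K(j+N)}\quad\text{for all }j\ge0.\tag{10}$$
In particular, $\mathbb EZ^{-1/K}\le C\,\mathbb E2^N\le C$.

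*Condition (a).* Define
$$M=1_{T_n}\int_{\{\tau\ge W\}\cup\{\|u\|>\delta\}}(1+\tau^{8K})\,L^\beta d\pi_n.$$
By Lemma 3(iii) and Jensen's inequality, the region $\|u\|\le\delta$ contributes at most $2\int(1+\|h\|^{8K})e^{-c\beta\|h\|^2}dh$ to $\mathbb EM$. By (3), the rest contributes $o(1)$. Hence $\mathbb EM\le C$.

On $T_n$ we have $\int\tau^{8K}d\Pi_n\le W^{8K}+M/Z$, and so
$$\int\tau^4d\Pi_n\le W^4+(M/Z)^{1/(2K)}.$$
The last term has mean at most $(\mathbb EM^{1/K}\,\mathbb EZ^{-1/K})^{1/2}\le C$. The event $T_n^c$ contributes at most $\Lambda_n^2\,\mathbb P(T_n^c)\to0$.

*Condition (c).* By (10), we may take $\kappa_n=C(1+N+\log^+Z)$. On $T_n$,
$$Z\le M+e^W\int_{\|u\|\le\delta}e^{-\|h\|}L^\beta d\pi_n.$$
The integral has bounded mean because $\mathbb EL^\beta\le1$. So $1_{T_n}\log^+Z$ has bounded moments of every order. Since $\mathbb EZ\le C\Lambda_n^{K/2}$, the Cauchy–Schwarz inequality gives
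$$\mathbb E\big[(\log^+Z)^61_{T_n^c}\big]\le C(\log\Lambda_n)^6\,\mathbb P(T_n^c)^{1/2}\to0.$$

*Condition (b).* Along a convergent sequence of values of $h$, Lemma 3(ii) shows that $L$ converges in law to a variable of mean one. As $L\ge0$ and $\mathbb EL\le1$, the variables $L$ are uniformly integrable, and so are the $L^\beta$. Therefore, for all $R$ and $t$,
$$\sup_{\|h\|\le R}\mathbb E\Big[\big|L^\beta-e^{\beta(h^{\rm T}S_n-\|h\|^2/2)}\big|\,1\{\|S_n\|\le t\}\Big]\to0.$$
Integrate over $h$ and use the tightness of $S_n$. It follows that $\Pi_n$ and $N(S_n,I/\beta)$, both conditioned on $\|h\|\le R$, differ by $o_{\mathbb P}(1)$ in total variation.

Outside this ball, the mass of $\Pi_n$ and the contribution to $m_n$ are at most $R^{-4}\int\tau^4d\Pi_n$ and $R^{-3}\int\tau^4d\Pi_n$, respectively. Letting $R\to\infty$ and using (a) gives $m_n-S_n\to0$ in probability. Lemma 2 now yields (4). ∎

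### D. Proof of Theorem 2

We first show that, for some $a>0$ and all $2\le t\le\delta\sqrt{\lambda_n}$, there is an event $G_t$ with
$$\mathbb P(G_t^c)\le Ce^{-at^2},\qquad\sup_{\|h\|\ge t}L\le e^{-at^2}\ \text{ on }G_t.\tag{11}$$

Let $\eta=e^{-at^2}$. The set $\mathcal C=\{h:L\ge\eta/4\}$ is convex and contains $0$. By Lemma 3(i), it contains the $2K$ points $\pm\eta e_k$ except with probability $C\eta^2$. By Lemma 3(iii), $W\le t/4$ except with probability $Ce^{-ct^2}$.

Suppose both events hold and $\mathcal C$ contains a point of norm at least $t$. It then contains a point $h_0$ of norm exactly $t$. It also contains all midpoints between $h_0$ and the convex hull of the $\pm\eta e_k$. These form a set of volume $c\eta^K$ inside the shell $t/4\le\|h\|\le t$. Thus
$$\int_{t/4\le\|h\|\le t}L\,1\{W\le\|h\|\}\,dh\ge c\,\eta^{K+1}.$$
By Lemma 3(iii) and Markov's inequality, this has probability at most $C\eta^{-K-1}e^{-ct^2}$. Taking $a$ small proves (11).

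For $\delta'\le\delta$, the inequality $\|u\|>\delta'$ implies $\|h\|>\delta'\sqrt{\lambda_n}$. Since $\log\Lambda_n=o(\lambda_n)$, the events $T_n=G_{\delta'\sqrt{\lambda_n}}$ satisfy (3). This proves (i).

On $G_t$ a maximizer exists by upper semicontinuity, and $\tau(\alpha^*)<t$. Hence
$$\mathbb E\,\tau(\alpha^*)^4\le C+C\Lambda_n^2e^{-a\delta^2\lambda_n}\le C,$$
and $h^*=F_n^{1/2}(\alpha^*-\underline\alpha)$ is tight.

The convexity lemma [22] states that concave random functions converging pointwise in probability to a finite deterministic function converge uniformly on compact sets. We apply it to $\log L-h^{\rm T}S_n$, which is finite on any fixed cube with probability tending to one. By Lemma 3(ii), comparing $\log L$ at $h^*$ and at $S_n$ gives $\|h^*-S_n\|^2=o_{\mathbb P}(1)$. So the point mass at $\alpha^*$ satisfies (a) and (b) of Lemma 2, which proves (ii).

For both predictors $m_n-S_n\to0$ in probability, so their mixture satisfies (a) and (b). If the posterior has weight $w>0$, the mixture satisfies (c) with $\kappa_n+\log(1/w)$. This proves (iii). ∎

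### E. Proof of Corollary 1

Let $\mathcal X$ consist of the query and the demonstration inputs. The Hessian of $\log L$ is continuous, has singular values at least $c_2n$, and is negative semidefinite at the MLE. It is therefore $\preceq-c_2nI$ throughout $\mathcal A$. This gives concavity and $c_2I\preceq\bar J\preceq c_1I$, and hence Assumption 2.

To verify (1), fix $x$ and take expectations under $p(\cdot|x)$. All estimates below are uniform in $x$. Let $A$ be the Hessian of $\log p_\alpha(Y|x)$ at $\underline\alpha$, and put $\psi(l)=e^l-1-l$. The bound on third derivatives gives
$$l:=\log\frac{p_\alpha}p=u^{\rm T}s_x+\tfrac12u^{\rm T}Au+O(\|u\|^3),\qquad\mathbb E\psi(l)=-\mathbb El=\tfrac12u^{\rm T}J(x)u+O(\|u\|^3).$$
Also $\mathbb E|l|\le2-\mathbb El$. Applying this at $\pm u$ for finitely many fixed $u$ and polarizing shows that $\mathbb E\|A\|\le C$.

The event $G=\{\|s_x\|+\|A\|\le\|u\|^{-1/4}\}$ thus has probability tending to one as $u\to0$. On $G$,
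$$e^{l/2}-1=\tfrac12u^{\rm T}s_x+O(\|u\|^{3/2}),\qquad\psi(l)=\tfrac12(u^{\rm T}s_x)^2+O(\|u\|^{9/4}).$$
The family $\|s_x\|^2$ is uniformly integrable, by the fourth-moment bound for the demonstrations and the finiteness of $J(x_{\rm Q})$. Hence $\mathbb E[(u^{\rm T}s_x)^21_{G^c}]=o(\|u\|^2)$. By subtraction, $\mathbb E[\psi(l)1_{G^c}]=o(\|u\|^2)$. Since $(e^{l/2}-1)^2\le\psi(l)$, inequality (1) follows.

For small $u$, the event $\{l<-\log4\}$ lies in $G^c$, and $-l\le3\psi(l)$ whenever $l<-\log4$. So $\Gamma(\alpha)=o(\|u\|^2)$ as $u\to0$, and $\Gamma(\alpha)\le C(\|u\|^2+\|u\|^3)$ everywhere. Strong concavity gives
$$\|\alpha^*-\underline\alpha\|\le\frac1{c_2n}\Big\|\sum_is_{x_i}(Y_i)\Big\|,$$
whose fourth moment is $O(n^{-2})$. Thus $n\Gamma(\alpha^*)$ tends to zero in probability and is bounded in $L^{4/3}(\mathbb P)$. Therefore $n\,\mathbb E\,\Gamma(\alpha^*)\to0$.

Finally, the coefficient in [1] is $\frac12\operatorname{tr}\{\mathbb E[A_n^{-1}M_nA_n^{-1}]J(x_{\rm Q})\}$, where
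$$A_n=-\tfrac1n\nabla^2\log L(\underline\alpha),\qquad M_n=\bar J^{1/2}S_nS_n^{\rm T}\bar J^{1/2}.$$
Comparing the Taylor expansion of $\log L$ with Lemma 3(ii) shows that $A_n-\bar J\to0$ in probability. The matrices $A_n^{-1}$ are bounded, and $M_n$ is uniformly integrable with mean $\bar J$. The coefficient is therefore $r+o(1)$. ∎
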